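# How Many Trees Does a Bandwidth-Robust Treecode Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-validation requires approximating a Gaussian kernel matrix at many bandwidths. Treecodes such as ASKIT recompute their low-rank factors at each bandwidth but keep one tree of the data throughout. We ask how much rank this reuse can cost, compared with choosing the best tree for each bandwidth, and how much is recovered by keeping $q$ trees.

We determine the worst-case exponent for every $q$ and every fixed dimension $d\ge3$. With $N$ points and $\kappa$ nearest neighbors per point treated exactly, the rank grows by a factor $(N/\kappa)^{\psi}$, where

$$\psi=1-\frac1d\quad(q=1),\qquad \psi=\Big(1+\frac1d+\frac{q-1}{d-1}\Big)^{-1}\quad(q\ge2).$$

The upper and lower bounds match up to logarithmic factors and an arbitrarily small change in the exponent. The lower bounds hold on datasets where every bandwidth has a tree of polylogarithmic rank. Thus no fixed number of trees is robust to the bandwidth. For a polylogarithmic loss, $\Theta(\log N/\log\log N)$ trees are necessary and sufficient.

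## 1. INTRODUCTION

Let $\mathcal X$ be a list of $N$ points in $\mathbb R^d$. Its Gaussian kernel matrix at *bandwidth* $h$ has entries

$$K_h(x,y)=\exp\big(-|x-y|^2/(2h^2)\big),\qquad x,y\in\mathcal X. \tag{1}$$

A treecode partitions $\mathcal X$ hierarchically and replaces off-diagonal blocks of $K_h$ by low-rank factorizations. March, Xiao, Tharakan, Yu, and Biros [11] argue that such a method must work over a wide range of $h$, because cross-validation visits the whole range. They show experimentally that their treecode, ASKIT [10], handles bandwidths at which Nystrom methods fail.

**Motivation.** ASKIT rebuilds its skeletons for each $h$, but its ball tree depends only on the points. The choice of tree matters: Rebrova et al. [15] report up to tenfold differences in memory between orderings of the same data. This suggests a question. *If every bandwidth admits a tree with small ranks, does one tree, or a short list of trees, have small ranks at all bandwidths?*

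There is reason to hope so, since the nearest neighbors of a point do not depend on $h$ and a tree already describes the data at many scales. Nevertheless, the answer is no. The table gives the exponent of the worst-case loss.

| | 1 tree | 2 trees | 3 trees | 10 trees |
|---|---|---|---|---|
| $d=3$ | 0.667 | 0.545 | 0.429 | 0.171 |
| $d=8$ | 0.875 | 0.789 | 0.709 | 0.415 |
| $d=18$ | 0.944 | 0.897 | 0.852 | 0.631 |

**Contributions.** We construct $q$ trees whose loss has at most this exponent on every dataset (Theorem 2). We then give datasets on which no $q$ trees achieve a smaller exponent (Theorem 3). The lower bound allows arbitrary trees and an arbitrary assignment of bandwidths to trees. Both results include ASKIT's nearest-neighbor pruning for any $\kappa$, whereas the error bound in [11] fixes the tree and takes $\kappa=1$.

**Related work.** Ranks of order $N^{1-1/d}$ are familiar for adjacent clusters of uniformly distributed points [9]. The same exponent governs sphere separators [12]. Our one-tree upper bound is a routine adaptation of Har-Peled's separator argument [6]. What is new for one tree is that this exponent remains necessary when each bandwidth, taken alone, is easy.

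Parametric hierarchical matrices [8] reuse one tree over a range of kernel parameters. Their low-rank blocks join geometrically separated clusters, and our lower bounds do not apply to that format.

At one bandwidth, the best achievable rank is a numerical version of rank-width [14]. Lemma 1 relates it to cuts covered by few balls, which are studied in coarse tree-width [1, 7, 13]. Those results concern a given scale. We know of no earlier sharp tradeoff for serving all scales with $q$ hierarchies.

Two of our tools are borrowed. Grouping scales into residue classes is standard for metric embeddings and tree covers [2, 3]. The coloring step in Theorem 3 is a finite version of an argument on distance graphs of the line, due to Eggleton, Erdős, and Skilton [4]. The shape of our datasets was suggested by the Smale–Williams solenoid and by H-tree circuit layouts.

**Limitations.** The results are asymptotic and worst-case, with constants that depend on $d$. We report no experiments. The tolerance is absolute, and we compare the largest ranks over all bandwidths. For $q\ge2$ our construction consults optimal trees for individual bandwidths, so we claim no running time. For $d=2$ we prove only the upper bound.

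**Notation.** Points may repeat and are counted with multiplicity. $K_h(P,Q)$ is the submatrix with rows $P$ and columns $Q$. For a tolerance $0<\tau\le1/2$, $\operatorname{rank}_\tau$ counts singular values greater than $\tau$. We put

$$M=N/\kappa,\qquad L=\ln(2N/\tau),$$

and $\psi=\psi(d,q)$ is the exponent in the abstract. Balls $B(x,r)$ are closed. The positive constants $c,C$ may change between occurrences and depend only on $d$ unless stated otherwise.

## 2. METHODOLOGY

We first define the ranks to be compared and then outline the construction of the trees.

### 2.1 Trees and Far-Field Blocks

A *tree* is a binary hierarchy of subsets of $\mathcal X$. The root is $\mathcal X$, the children of a node partition it, and the leaves are single points. We impose no geometric or balance condition.

Let $\mathcal N_x$ consist of the $\kappa$ points nearest to $x$, including $x$, with ties broken once and arbitrarily. ASKIT approximates the contribution of a node $\alpha$ at the targets

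$$\operatorname{far}(\alpha)=\{x\in\mathcal X:\mathcal N_x\cap\alpha=\emptyset\}.$$

For $\kappa=1$ these are all the points outside $\alpha$. The *rank of a tree* $T$ at bandwidth $h$ is

$$s(T,h)=\max_{\alpha\in T}\ \operatorname{rank}_\tau K_h(\operatorname{far}(\alpha),\alpha). \tag{2}$$

Because skeletons are nested, ASKIT's approximation of the block in (2) factors through the skeleton of $\alpha$. Spectral error at most $\tau$ therefore requires that skeleton to be at least as large as the block's $\tau$-rank. Stopping the tree at leaves comparable in size to the skeletons, as in [11], omits only blocks with at most that many columns.

We compare

$$s_*=\sup_{h>0}\min_T s(T,h)\qquad\text{and}\qquad s_q=\min_{T_1,\dots,T_q}\ \sup_{h>0}\ \min_i s(T_i,h). \tag{3}$$

The first allows a new tree for every bandwidth, and the second allows $q$ trees in total. The *loss* is $s_q/(1+s_*)$.

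### 2.2 Building $q$ Trees

If $M=1$, all blocks in (2) are empty, so assume $M>1$. Put $s_0=M^\psi$. For $q\ge2$, define

$$\rho=s_0^{1/(d-1)},\qquad \mu=s_0^{1/d},\qquad\text{so that}\qquad M=s_0\,\mu\,\rho^{q-1}. \tag{4}$$

**Assigning bandwidths.** Divide the positive reals into the classes

$$H_p=\bigcup_{i\in\mathbb Z}\,[\rho^{qi+p},\rho^{qi+p+1}],\qquad p=0,\dots,q-1.$$

For $q=1$, let $H_0=(0,\infty)$. Bandwidth $h$ uses tree $T_p$ when $h\sqrt{2L}\in H_p$.

**Splitting a node.** Each $T_p$ is built by recursive splitting. We first find the scale at which half of the node's points concentrate. If a sphere at that scale is cheap throughout $H_p$, we split along it. Otherwise we take a cut from an optimal tree for one smaller scale, round its boundary into spheres, and confine it to a larger ball. Lemma 8 gives the precise rule.

## 3. THEORY

We state the main results here and prove them in §6.

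**From ranks to geometry.** For lists $P,Q\subseteq\mathcal X$, let $\nu_r(P,Q)$ be the least number of radius-$r$ balls covering $\{x\in P:\operatorname{dist}(x,Q)\le r\}$. The following lemma combines diagonal dominance with the local expansions of the fast Gauss transform [5].

LEMMA 1. *For every $h>0$,*

$$c\,\nu_h(P,Q)\le\operatorname{rank}_\tau K_h(P,Q)\le CL^d\,\nu_{h\sqrt{2L}}(P,Q). \tag{5}$$

**Upper bound.** The trees of §2.2 satisfy the following guarantee.

THEOREM 2. *For $d\ge2$, every dataset, every $1\le\kappa\le N$, and every $q\ge1$,*

$$\boxed{s_q\le C\,L^{d+1}\,(1+s_*)\,(N/\kappa)^{\psi(d,q)}.} \tag{6}$$

*The bound is attained by trees of depth $O(\log N)$. For $q=1$, the factor $1+s_*$ can be omitted.*

**Lower bound.** The exponent in (6) cannot be reduced.

THEOREM 3. *Fix $d\ge3$, $q\ge1$, and $\eta>0$. There are $c,C>0$, depending on $d,q,\eta$, such that whenever $N/\kappa\ge C$, some dataset of $N$ points in $\mathbb R^d$ satisfies*

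$$\boxed{s_*\le C\,L^{d+3}\qquad\text{and}\qquad s_q\ge c\,(N/\kappa)^{\psi(d,q)-\eta}} \tag{7}$$

*for every $0<\tau\le1/2$.*

The separation therefore persists even if the individually chosen trees must reach accuracy $N^{-10}$ while the $q$ fixed trees need only reach accuracy $1/2$.

COROLLARY 4. *Fix $d\ge3$, and suppose $\kappa\le\sqrt N$ and $L=O(\log N)$. The worst-case loss with $q=q(N)$ trees is bounded by a power of $\log N$ if and only if $q=\Omega(\log N/\log\log N)$.*

**Reading the exponent.** The three factors in (4) describe the hardest datasets. There are $s_0$ curves. Each has length about $\mu$, the side of a cube with $s_0$ unit cells. Each is sampled about $\rho^{q-1}$ times per unit length, where $\rho$ is the width of a bundle of $s_0$ curves measured in units of their spacing.

**Effect of the neighbors.** In both bounds, pruning replaces $N$ by $N/\kappa$. Neighbor lists of polylogarithmic length thus leave the exponent in $N$ unchanged.

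## 4. WORST-CASE DATASETS

The datasets are samples from red and blue curves, which we call *strands*. At a small bandwidth, a good tree must leave most strands uncut. At a larger bandwidth, it must keep certain red–blue pairs together. These pairs connect the strands so well that no tree can do both. To keep each individual bandwidth easy, we pinch the strands together between successive pairings.

**Setup.** Let $d\ge3$ and write points as $(z,y)\in\mathbb R\times\mathbb R^{d-1}$, calling $z$ the *height*. Fix an integer $n\ge2$. Put $b=n^d$, $\Sigma=\mathbb Z_b$, and

$$\delta=c_d\,b^{-1/(d-1)},\qquad\beta=\delta/8,\qquad\theta=c_d/n, \tag{8}$$

where $c_d\le1/20$ is sufficiently small and depends only on $d$. In this section and the proofs of Lemmas 5–7, other constants may also depend on $n$.

Choose $\delta$-separated points $f_u$, $u\in\Sigma$, in the unit ball of $\mathbb R^{d-1}$. For a word $a=a_1\cdots a_j$, let $F(a)=\sum_i\beta^{i-1}f_{a_i}$. Then $|F(a)|\le8/7$. If distinct words $a,\bar a$ of equal length have a longest common prefix of length $i$, then

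$$\tfrac12\delta\beta^i\le|F(a)-F(\bar a)|\le3\beta^i. \tag{9}$$

**One level.** Let $o_0=-o_1$ be vectors of length $1/2$. The index $\chi\in\{0,1\}$ denotes the color, red or blue. For each $\gamma\in\{0,1\}$ we choose intervals $J_u\subset[1/4,3/4]$ of length $\theta$, points $\xi_u$ of norm at most $1/4$, and piecewise linear paths $p_{\chi,u}$ from $[0,1]$ to the open unit ball, such that:

- **(G1)** The $2b$ points $p_{\chi,u}(z)$ are distinct for $0<z<1$.
- **(G2)** If $t=\min(z,1-z)\le1/8$, then $p_{\chi,u}(z)=o_\chi+t f_{u+\chi\gamma}$.
- **(G3)** If $z\in J_u$, then $p_{\chi,u}(z)=\xi_u+\theta o_\chi$, and every path with a letter other than $u$ is at distance at least $10\theta$ from $\xi_u$.

To obtain these, take $n$ disjoint closed intervals and assign $n^{d-1}$ letters to each. Give the letters sharing an interval $11\theta$-separated centers $\xi_u$. During that interval, keep all other paths at distinct points of norm $3/4$.

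It remains to join the prescribed configurations. The $2b$-tuples of distinct points in the open ball form a convex open set minus finitely many subspaces of codimension $d-1\ge2$. This set is polygonally connected, so the paths exist.

By compactness, there is $c_0\in(0,\theta]$ such that the paths stay $c_0$ apart on $[1/8,7/8]$, for both values of $\gamma$. Put $\varepsilon=\min(\beta,c_0/8)$.

**Boxes.** Fix $k\ge1$ and set

$$W=b^k,\qquad S_j=\theta^{-j},\qquad\varphi_j=\varepsilon\beta^{k-j}\qquad(0\le j\le k).$$

A *box* of level $j$ and shift $g\in\{0,1\}^j$ is a family of functions $y_{\chi,a}:[0,S_j]\to\mathbb R^{d-1}$, indexed by a color and an *address* $a\in\Sigma^j$. At level zero, $y_\chi\equiv o_\chi$.

For $j\ge1$, write $g=\gamma g'$ and $a=ua'$. Let $y'$ be the box of level $j-1$ and shift $g'$, and use the paths chosen for $\gamma$. Put

$$I_u=S_jJ_u=[z_u,z_u+S_{j-1}],$$

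$$\lambda_u(z)=\max\big(\varphi_{j-1},\ \varepsilon\operatorname{dist}(z,\{0,z_u,z_u+S_{j-1},S_j\})\big).$$

With $\hat z$ the point of $[\varphi_j,S_j-\varphi_j]$ nearest to $z$, define

$$y_{\chi,a}(z)=\begin{cases}S_j\xi_u+y'_{\chi,a'}(z-z_u),&z\in I_u,\\ S_j\,p_{\chi,u}(\hat z/S_j)+\lambda_u(z)\,F(a'+\chi g'),&z\notin I_u.\end{cases} \tag{10}$$

Words are added coordinatewise in $\mathbb Z_b$. By (G2),

$$y_{\chi,a}(0)=y_{\chi,a}(S_j)=S_jo_\chi+\varphi_jF(a+\chi g). \tag{11}$$

Equation (11) at level $j-1$, together with (G3), shows that (10) is continuous. By induction, each function has $O(j+1)$ linear pieces, satisfies $|y_{\chi,a}|\le2S_j$, and is $\Lambda$-Lipschitz with $\Lambda$ independent of $j$ and $k$.

**Distances within a box.** For each word $v$ of length less than $j$, define $D_v$ recursively by

$$D_\emptyset(z)=\max\big(\varphi_j,\min(z,S_j-z)\big),\qquad D_{uv'}(z)=\begin{cases}D'_{v'}(z-z_u),&z\in I_u,\\ \beta^{|v'|}\lambda_u(z),&z\notin I_u,\end{cases} \tag{12}$$

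where $D'$ belongs to level $j-1$. Each $D_v$ has $O(j)$ linear pieces.

LEMMA 5. *At every height of a box, with constants independent of $j$ and $k$:*

*(a) If $a\ne\bar a$ have longest common prefix $v$, then $|y_{\chi,a}-y_{\bar\chi,\bar a}|\ge cD_v$ for any colors $\chi,\bar\chi$.*

*(b) If $a$ and $\bar a$ both begin with $v$, then $|y_{\chi,a}-y_{\chi,\bar a}|\le CD_v$.*

*(c) For all $a,\bar a$, we have $|y_{0,a}-y_{1,\bar a}|\ge c$.*

**The chain.** Stack $k+1$ boxes of level $k$, with the $i$th occupying heights $[iS_k,(i+1)S_k]$. Their shifts are $g_0=0$ and the unit vectors $g_1,\dots,g_k$. The strand of color $\chi$ and *name* $w\in\Sigma^k$ follows address $w-\chi g_i$ in box $i$. It is continuous by (11). Let $\Gamma$ be the union of the $2W$ strands.

In box $i$, red strand $w$ and blue strand $w+g_i$ share a level-zero box. Their two points at its middle height are at distance one. We call this pair a *tie*.

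The next two lemmas say that each scale is easy and that different scales conflict.

LEMMA 6. *For every $r>0$, any finite list of points of $\Gamma$ has an ordering with the following property. For each division into an initial and a final segment, the points within distance $r$ of the opposite segment are covered by $Ck^3$ balls of radius $r$.*

LEMMA 7. *Consider datasets $\mathcal X$ in which every location occurs at least $\kappa$ times.*

*(i) There is $V\subset\Gamma$ with $|V|\le Ck^3W\beta^{-k}$ such that, if $V\subseteq\mathcal X$, every tree satisfies $s(T,h)\ge cW/k^2$ for some $h$.*

*(ii) For each $0<h'\le\beta^k$, there is $V(h')\subset\Gamma$ with $|V(h')|\le CkW\theta^{-k}/h'$ such that, if $V(h')\subseteq\mathcal X$, every tree satisfies*

$$\max\{s(T,1),\,s(T,h')\}\ge cW/k.$$

## 5. CONCLUSIONS

Reusing a tree across bandwidths can cost a polynomial factor in rank. With one tree, a dataset that is easy at every bandwidth can be almost as hard as the worst dataset in its dimension. Additional trees reduce the exponent according to $\psi(d,q)$, and assigning them periodically in $\log h$ attains that exponent. We leave open the exponent in the plane, where strands cannot pass around one another.

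## 6. APPENDIX

We prove Lemma 1 first, then the upper bound, and finally the lower bound. We repeatedly use the fact that a ball of radius $Cr$ is covered by a bounded number of balls of radius $r$.

### 6.1 Ranks and Coverings

PROOF OF LEMMA 1. Choose a maximal $C_0h$-separated subset $x_1,\dots,x_t$ of the points of $P$ within $h$ of $Q$. Then $t\ge c\nu_h(P,Q)$. Choose $y_i\in Q$ within $h$ of $x_i$. These points are distinct if $C_0>2$.

The matrix $(K_h(x_i,y_j))$ has diagonal entries at least $e^{-1/2}>0.6$. Its other entries are at most $\exp(-(|x_i-x_j|/h-1)^2/2)$. By packing, their row and column sums are at most $0.1$ when $C_0=C_0(d)$ is large. All $t$ singular values therefore exceed $1/2$, which gives the lower bound.

For the upper bound, put $r=h\sqrt{2L}$ and assign each row within $r$ of $Q$ to a ball in an optimal cover. Set the unassigned rows to zero. In rows assigned to $B(x_0,r)$, set the columns outside $B(x_0,2r)$ to zero. Each deleted entry is at most $e^{-L}$.

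Every remaining entry is $e^{-u}$ with $u=|x-y|^2/(2h^2)\le9L$. The Taylor polynomial of degree $\lceil30L\rceil$ approximates it within $e^{-L}$. This is a polynomial of degree $O(L)$ in $x$, so the rows assigned to one ball now have rank $O(L^d)$. The total spectral error is at most $Ne^{-L}=\tau/2$. □

### 6.2 The Upper Bound

Let $\mathcal X_r$ be the points $x\in\mathcal X$ for which $B(x,2r)$ contains at least $\kappa$ points of $\mathcal X$. These sets increase with $r$.

Given $A\subset Y\subseteq\mathcal X$, consider all pairs in $Y\cap\mathcal X_r$ at distance at most $r$ with exactly one member in $A$. The *$r$-cost* of the split is the least number of radius-$r$ balls covering the points of these pairs. The $r$-cost of a sphere is the least number covering the points of $\mathcal X_r$ within $r$ of it. We use two estimates.

- **(S1)** A sphere of radius $t$ has $r$-cost at most $C(1+t/r)^{d-1}$.
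- **(S2)** Given a center and $t_0,r_0>0$, some radius $t\in[t_0,2t_0]$ gives $r$-cost at most $CMr_0/t_0$ for all $r\le r_0$.

The first follows by covering the sphere. For the second, averaging gives a radius for which at most $6Nr_0/t_0$ points lie within $3r_0$ of the sphere. Take a maximal $5r$-separated subset of the points to be covered. The radius-$2r$ balls about its members are disjoint, lie within $3r_0$ of the sphere, and contain at least $\kappa$ points each. Hence it has at most $6Mr_0/t_0$ members, and (S2) follows.

LEMMA 8. *Fix $p$. Every $Y\subseteq\mathcal X$ with $|Y|\ge2$ has a subset $A$ with $c|Y|\le|A|\le2|Y|/3$ whose $r$-cost is at most $C(1+s_*)s_0$ for all $r\in H_p$. For $q=1$, the bound is $Cs_0$.*

PROOF. Let $R$ be the least radius of a ball containing more than half of $Y$. If $R=0$, take $\lfloor|Y|/2\rfloor$ coincident points. This split has cost at most one.

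Suppose $R>0$. Covering the optimal ball gives a ball $B(x_0,R/4)$ containing at least $c|Y|$ points of $Y$. For every $t\in[R/4,R/2]$, the set

$$A=Y\cap B(x_0,t) \tag{13}$$

has between $c|Y|$ and $|Y|/2$ points, and costs no more than its bounding sphere. If $q=1$, choose $t$ by (S2) with $r_0=RM^{-1/d}$, and use (S1) for $r\ge r_0$. Both give cost $CM^{1-1/d}$.

Now let $q\ge2$. Rescaling the data does not change $s_*$. After rescaling by a power of $\rho$, we may assume

$$p=0,\qquad\mu\le R<\mu\rho^q.$$

Every $r\in H_0$ is then *small* ($r\le\rho^{1-q}$), *medium* ($1\le r\le\rho$), or *large* ($r\ge\rho^q$). By (4), $M\rho^{1-q}=s_0\mu$.

*Case 1: $R\le2\rho$.* Use (13), choosing $t$ by (S2) with $r_0=\rho^{1-q}$. The cost at small scales is at most $Cs_0\mu/R\le Cs_0$. At the other scales, (S1) gives $C\rho^{d-1}=Cs_0$.

*Case 2: $R>2\rho$.* Enlarge the optimal ball to a ball $B_0$ with radius in $[\mu\rho^q,2\mu\rho^q]$, chosen by (S2) with $r_0=\rho$. Its sphere costs at most $Cs_0$ for all $r\le\rho$. Put $Y'=Y\cap B_0\cap\mathcal X_\rho$. We claim that some $U\subseteq Y'$ satisfies

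$$|U|,\ |Y'\setminus U|\le\tfrac23|Y|,\qquad\nu_\rho(Y'\setminus U,U)\le Cs_*. \tag{14}$$

If $|Y'|\le2|Y|/3$, take $U=Y'$. Otherwise choose a tree with $s(T,3\rho)\le s_*$ and put $U(\alpha)=Y'\setminus\operatorname{far}(\alpha)$. At the root this is $Y'$, and at each parent it is the union of the children's sets. All neighbors of a point in $Y'$ lie within $2\rho$ of it. At a leaf, $U(\alpha)$ therefore lies in a ball of radius $2\rho<R$ and has at most $|Y|/2$ points.

Descend to the child with the larger set until its size first becomes at most $2|Y|/3$. This set $U=U(\alpha)$ has more than $|Y|/3$ points. A point of $Y'\setminus U$ within $\rho$ of $U$ belongs to $\operatorname{far}(\alpha)$ and lies within $3\rho$ of $\alpha$. Lemma 1 now gives (14).

Enlarge the covering balls in (14) to balls $B_1,\dots,B_{n_0}$, where $n_0\le Cs_*$. Choose their radii in $[\rho,2\rho]$ by (S2) with $r_0=\rho^{1-q}$. Each sphere costs at most $Cs_0\mu/\rho\le Cs_0$ at small scales. By (S1), it also costs at most $Cs_0$ at medium scales.

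Partition $Y$ by removing the following pieces in order:

1. the points outside $B_0$;
2. the remaining points in $B_i$, successively for $i=1,\dots,n_0$;
3. the remaining points of $U$;
4. the remaining points of $Y'\setminus U$;
5. each remaining point as a singleton.

Every piece has at most $2|Y|/3$ points. We can group them into two sides of size at least $|Y|/3$: take a single piece of at least that size if there is one, and otherwise add pieces until that size is reached. Let $A$ be a side contained in $B_0$.

At large scales, covering the $r$-neighborhood of $B_0$ gives cost at most $C\mu^d=Cs_0$. For $r\le\rho$, consider two points of $Y\cap\mathcal X_r$ in different pieces and within distance $r$. Some sphere $\partial B_i$, $0\le i\le n_0$, must separate them. Otherwise one would belong to piece 3 and the other to piece 4, contradicting the choice of the covering balls. The cost at small and medium scales is therefore at most $C(n_0+1)s_0$. □

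PROOF OF THEOREM 2. Apply Lemma 8 recursively to build $T_p$, which has depth $O(\log N)$. Suppose $r=h\sqrt{2L}\in H_p$, and let $x\in\operatorname{far}(\alpha)$ lie within $r$ of $x'\in\alpha$.

Since $x'\notin\mathcal N_x$, the ball $B(x,r)$ contains at least $\kappa$ points. Thus $x,x'\in\mathcal X_r$. Since $x\notin\alpha$, the split at some ancestor of $\alpha$ separates the two points. Summing over ancestors gives

$$\nu_r(\operatorname{far}(\alpha),\alpha)\le C(1+s_*)s_0\log N,$$

without the factor $1+s_*$ when $q=1$. Lemma 1 completes the proof. □

### 6.3 The Lower Bound

PROOF OF LEMMA 5. We use induction on $j$. At level zero only (c) needs checking, and the distance is one. For $j\ge1$, let $u,\bar u$ be the first letters of the addresses and put $t=\min(z,S_j-z)$. Note that $\lambda_u\le\varepsilon S_j$ and $D_v\le S_j$. We record three estimates.

First, suppose $u\ne\bar u$ and $z\in I_u$. The first strand is within $2\theta S_j$ of $S_j\xi_u$. The second is within $3\theta S_j$ of $S_jp_{\bar\chi,\bar u}(z/S_j)$, in either case of (10). By (G3), their distance is at least $5\theta S_j$. The case $z\in I_{\bar u}$ is symmetric.

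Second, suppose $z\notin I_u\cup I_{\bar u}$, $t\ge S_j/8$, and $(\chi,u)\ne(\bar\chi,\bar u)$. The distance is at least $(c_0-16\varepsilon/7)S_j\ge c_0S_j/2$.

Third, suppose $t<S_j/8$, and put $D=D_\emptyset(z)\le S_j/8$. Then

$$y_{\chi,a}(z)=S_jo_\chi+Df_{u+\chi\gamma}+\lambda_u(z)F(a'+\chi g'),\qquad\lambda_u(z)\le\beta D.$$

Strands of one color are within $3D$ of each other, and are at least $\delta D/2$ apart if $u\ne\bar u$. Strands of different colors are at least $S_j/2$ apart.

These estimates prove (a) for $v=\emptyset$. They also prove (b) for $v=\emptyset$, since all distances are at most $4S_j\le32D_\emptyset$ when $t\ge S_j/8$. Moreover, different colors are at least $cS_j$ apart unless $u=\bar u$ and $z\in I_u$. Outside that exception, this gives (a) for different colors, and (c).

If $u=\bar u$ and $z\in I_u$, the remaining assertions follow from level $j-1$ with unchanged constants. If $u=\bar u$, $z\notin I_u$, and the colors agree, they follow from (9) and (10). □

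PROOF OF LEMMA 6. First consider either of two families: both colors in one level-$k$ box, indexed by address, or one color along the whole chain, indexed by name. Adding a shift preserves the lengths of common prefixes. Each family therefore satisfies Lemma 5(a,b), with functions $D_v$ having $O(k^2)$ linear pieces.

For $|v|<k$, let $E_v=\{z:D_v(z)\le C_1r\}$. For $|v|=k$, let $E_v$ contain all heights. Each $E_v$ is a union of $O(k^2)$ intervals.

If two points are within $r$, their strands are within $(1+\Lambda)r$ at both of their heights. By Lemma 5(a), we can choose $C_1$ so that both heights belong to $E_v$, where $v$ is the longest common prefix of the two words.

*Label* a point at height $z$ by the shortest prefix $v$ of its word with $z\in E_v$. For points within $r$ of each other, one label is then a prefix of the other. For each $v$, fix one reference strand of each available color whose word begins with $v$. By Lemma 5(b), a point labeled $v$ is within $Cr$ of a reference strand of $v$ at the same height.

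Sort the points by label in lexicographic order, with a word preceding its extensions, and then by height. Consider an initial segment whose last point has label $v_*$ and height $z_*$. Take a pair within distance $r$ across the division, with labels $v\le v_*\le v'$ and heights $z,z'$. Then $v$ is a prefix of $v'$, and hence also of $v_*$.

If $v=v'$, then $z_*$ lies between $z$ and $z'$. Otherwise $z\in E_v$ and $z'\notin E_v$, so an endpoint of an interval of $E_v$ lies between them. In both cases the pair is within $Cr$ of a reference strand of $v$ at one of these heights. There are at most $k+1$ choices of $v$, $O(k^2)$ heights for each, and two colors. Thus $Ck^3$ balls suffice for either family.

It remains to treat all of $\Gamma$. By Lemma 5(c) and the Lipschitz bound, the red and blue sets are at distance at least some $c_1>0$. If $r<c_1$, list the red points and then the blue points, each in the order above.

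If $r\ge c_1$, list the boxes in turn, each in the order above. A close pair across the division and in different boxes straddles an end of the box containing the last point of the initial segment. By (11), the cross-section at each end lies in two unit balls. Such pairs need only $O(1)$ additional balls. □

PROOF OF LEMMA 7. Let $V\subset\Gamma$ be any finite set containing all ties and the starting point of every strand, and suppose $V\subseteq\mathcal X$. Call consecutive points of $V$ on a strand a *link*.

*Every tree cuts many links or ties.* For a node $\alpha$, let $A(\alpha)\subseteq V$ be the locations with a copy in $\alpha$. Neighbor lists consist of coincident points, so every copy of a location in $V\setminus A(\alpha)$ belongs to $\operatorname{far}(\alpha)$.

The set at a parent is the union of the sets at its children. Descending to the child with more red starting points, we reach a node for which $A=A(\alpha)$ contains between $W/3$ and $2W/3$ of them. Let $\Omega\subset\Sigma^k$ be their names, and put

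$$\Delta(g)=\#\{w:\mathbf 1_\Omega(w)\ne\mathbf 1_\Omega(w+g)\}.$$

The average of $\Delta$ over $\Sigma^k$ is $2|\Omega|(W-|\Omega|)/W\ge4W/9$. Also $\Delta(g+g')\le\Delta(g)+\Delta(g')$, and every $g$ is a sum of at most $bk$ unit vectors. Hence $\Delta(g_i)\ge4W/(9bk)$ for some $i\ge1$.

For each $w$ counted by $\Delta(g_i)$, follow red strand $w$ from its start to its tie in box $i$. Then follow blue strand $w+g_i$ to its tie in box $0$, and red strand $w+g_i$ to its start. This route contains a link or tie that is *cut*, meaning that exactly one of its ends is in $A$. Each strand or tie occurs in at most two routes. Therefore either one box has $cW/k$ cut ties, or $cW/k$ strands of one color have cut links.

*Cut ties.* At the height of the tie with address $a$, equation (12) gives $D_v\ge1/4$ for every proper prefix $v$ of $a$. This is because each sub-box lies in the middle half of its parent. By Lemma 5(a) and the Lipschitz bound, distinct ties in one box are at least $c$ apart. In the first alternative, Lemma 1 thus gives $s(T,1)\ge cW/k$, which suffices for both (i) and (ii).

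*Cut links.* For a strand, let $Z$ be the $O(k^2)$ end heights of the boxes of all levels through which it passes, and put

$$\ell(z)=\beta^k\big(1+\operatorname{dist}(z,Z)\big).$$

Let $v$ be a proper prefix of its address. Unwinding (12), $D_v(z)$ is either $\max(\varphi_j,t)$ or $\beta^i\max(\varphi_{j-1},\varepsilon t)$ with $i\le j-2$. In both cases $t\ge\operatorname{dist}(z,Z)$, so $D_v(z)\ge\varepsilon\ell(z)/2$. By Lemma 5(a) and the Lipschitz bound, the point $x$ of this strand at height $z$ satisfies

$$\operatorname{dist}(x,\text{ every other strand of its color})\ge c\,\ell(z)\ge c\beta^k. \tag{15}$$

For (ii), sample every strand so that links have length at most $h'$. This takes at most $CkWS_k/h'$ points. Choose one cut link on each of the $cW/k$ strands. Their ends outside $A$ are within $h'$ of $A$ and are $ch'$-separated by (15). Lemma 1 gives $s(T,h')\ge cW/k$.

For (i), sample each strand by stepping from height $z$ to $z+\ell(z)$, starting at zero, and add its ties. Since $\ell$ is $1/8$-Lipschitz, it varies by a bounded factor within a step. The number of points per strand is at most

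$$Ck+C\int\frac{dz}{\ell(z)}\le C\beta^{-k}|Z|\log(2+S_k)\le Ck^3\beta^{-k}.$$

Each link has length at most $C\ell$, evaluated at either end. The values of $\ell$ lie in $O(k)$ dyadic intervals. Choose one cut link per strand as before. At least $cW/k^2$ of their ends outside $A$ have $\ell$ in a common interval $[\ell_0,2\ell_0)$. These ends are $c\ell_0$-separated by (15) and lie within $h=C\ell_0$ of $A$. Lemma 1 gives $s(T,h)\ge cW/k^2$. □

PROOF OF THEOREM 3. By (8), for every $\eta'>0$ we can fix $n$ so large that

$$\theta^{-k}\le W^{1/d+\eta'},\qquad\beta^{-k}\le W^{1/(d-1)+\eta'}\qquad\text{for all }k. \tag{16}$$

*The locations.* For $q=1$, use the set in Lemma 7(i). For $q\ge2$, fix an integer $m\ge1$ and put $h_i=\beta^{-ki/m}$ for $0\le i\le qm$. Say that indices $i<j$ *conflict* if

$$m\le j-i\le(q-1)m+1.$$

For each conflicting pair, take a copy of $V(h_i/h_j)$ scaled by $h_j$. Translate these copies so that their mutual distances exceed all their diameters. The number of locations is at most

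$$C(qm)^2\,k\,W\,\theta^{-k}\beta^{-k(q-1+1/m)}, \tag{17}$$

where $C$ depends only on $d$ and $n$.

Given $\eta''>0$, take $n$ and $m$ large enough that, by (16), the number of locations is at most $C_2W^{1/\psi+\eta''}$. This is possible both for $q=1$ and for $q\ge2$. Choose the largest $k$ for which this bound is at most $M-1$. Since increasing $k$ by one multiplies $W$ by $b$, a sufficiently small $\eta''$ gives

$$W/k^2\ge cM^{\psi-\eta},\qquad k\le C\log N.$$

Repeat each location $\kappa$ times. At least $\kappa$ points remain. Put them all at one further distant location, which we regard as an additional copy.

*Every bandwidth has a good tree.* Given $h$, put $r=h\sqrt{2L}$. List the copies in turn, ordering each by Lemma 6 after rescaling. Take a balanced tree whose nodes are intervals of this list.

If $r$ is less than every distance between copies, Lemma 6 at the two ends of a node gives $\nu_r(\operatorname{far}(\alpha),\alpha)\le Ck^3$. Otherwise every copy fits in one ball of radius $r$. By Lemma 1,

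$$s_*\le CL^d\big(k^3+(qm)^2\big), \tag{18}$$

where we take $m=1$ if $q=1$. This is the first bound in (7).

*No $q$ trees are good.* For $q=1$, apply Lemma 7(i). For $q\ge2$, suppose that each $h_i$ has a tree among $T_1,\dots,T_q$ with rank below the bound in Lemma 7(ii). Assign $i$ to such a tree. By that lemma, conflicting indices receive different trees.

Fix $0\le i<m$. The $q-1$ indices $i,i+m,\dots,i+(q-2)m$ conflict pairwise. Both $i+(q-1)m$ and $i+(q-1)m+1$ conflict with all of them, so these two receive the same remaining tree. Applying this for $i=0,\dots,m-1$ shows that $(q-1)m$ and $qm$ receive the same tree. But they conflict. Hence $s_q\ge cW/k$, which completes the proof. □

PROOF OF COROLLARY 4. Since $\psi(d,q)\le(d-1)/q$, Theorem 2 proves sufficiency.

For necessity, use the preceding construction with $n=2$ and $m=1$. The bound (17) is then at most $C^{qk}$, with $C$ depending only on $d$. For $2\le q\le c\log M$, we may take $k=\lfloor c\log M/q\rfloor$. This gives $s_q\ge cM^{c/q}$, while (18) gives $s_*\le CL^{d+3}$. Since $M\ge\sqrt N$, a polylogarithmic loss requires $(\log N)/q=O(\log\log N)$. The case $q=1$ follows from $s_1\ge s_2$. □
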